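\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\SET}{\mathrm{SET}}
\newcommand{\RAND}{\mathrm{RAND}}
\newcommand{\INV}{\mathrm{INV}}
\newcommand{\READ}{\mathrm{READ}}
\newcommand{\eps}{\varepsilon}

\title{\bf Order Parameter Flow in the Driven SK Spin-Glass:\\
Controllability with Reluctant Rates and Static Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sherrington-Kirkpatrick spin-glass with continuous-time single-spin dynamics, driven by external fields that do not depend on the interactions. The transition rates are those of Glauber, set to zero when the modulus of the local field exceeds a cut-off. Each spin lies in one of finitely many widely spaced static fields, and the only time-dependent control is a uniform field. For a small enough cut-off and a low enough temperature, we prove that a suitable drive takes every initial state to within an expected $\eps N$ spins of the output of any given Lipschitz message-passing iteration of fixed depth. The time needed does not depend on $N$. With known results on message passing and on the Parisi measure, it follows that such drives approach every pair of magnetisation and exchange energy allowed by statics, including that of the ground state. The main step shows that a relaxing system can keep information in the fine structure of its local fields, and so invert spins of unknown orientation. Rates without a cut-off, and systems without the static fields, are not covered.
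\end{abstract}

\tableofcontents

\section{Introduction}

The statics of the Sherrington-Kirkpatrick (SK) model \cite{SK} now rests on theorems. Parisi's formula gives the free energy \cite{Tal} and the ground state energy \cite{AC17}, and the support of the Parisi measure has no gaps \cite{Lop1,Lop2,Chen}. In zero field, message passing therefore finds configurations arbitrarily close to the ground state in energy per spin \cite{Mon,AMS}. These algorithms keep many real numbers at each site. A physical spin keeps one bit and feels one field.

Much less is known about where the spins themselves can go. Coolen and Sherrington \cite{CS} described Glauber dynamics by a flow of two order parameters, the magnetisation $m$ and the exchange energy per spin $-r$. They closed the flow by assuming equipartitioning in the $(m,r)$ subshells, which removes microscopic memory, and suggested that the main effect of this memory is to slow the flow down. A finer closure was given in \cite{LCS}. Exact finite-time descriptions exist for Glauber dynamics \cite{Gru} and for block-sequential updates \cite{DGPZ}, but they do not tell us which energies are eventually reached. Simulated annealing is known to sample efficiently above the critical temperature \cite{DHMR}. At zero temperature, simulations favour \emph{reluctant} dynamics, which prefers small energy decreases to large ones \cite{Par,EBKZ,LK}, and also driving by slowly varying fields \cite{ZPPZ}. That the reluctant quench reaches the ground state energy is a numerical conjecture \cite{EBKZ}. The published result closest in spirit to ours is quantum mechanical: an alternating unitary evolution with disorder-independent angles approaches this energy \cite{QAOA}.

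Here we ask how much of the $(m,r)$ plane is accessible to a classical master equation when external fields may be varied, but without knowledge of the interactions. We impose the following conditions.
\begin{enumerate}
\item The state consists of the $N$ Ising spins and nothing else.
\item Spins are updated at independent Poisson times, by one fixed rule that obeys detailed balance at a fixed temperature.
\item The only quantity that varies in time is a uniform field.
\item The drive is fixed in advance. It depends neither on the interactions, nor on the state, nor on $N$.
\end{enumerate}
We allow two departures from the setting of \cite{CS}. Transitions with a large energy change are forbidden, which gives a window version of the reluctant rule. There are also strong static random fields, taking finitely many values, so that the uniform field brings different groups of spins into the window at different times.

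We prove that such systems can reproduce every Lipschitz message-passing iteration of fixed depth (Theorem \ref{th:sim}). We deduce that they can approach every point of the $(m,r)$ plane at which configurations exist at all (Theorem \ref{th:plane}). For these rates, then, microscopic memory can be made to carry out a complete optimisation algorithm.

The obstacle is that relaxation erases. In any prescribed field history, the transition matrix of a single spin has positive determinant. The spin can be aligned or left alone, but it cannot be inverted unless its orientation is known; see \cite{WKO} for this property of master equations. Yet to find out what a group of spins contributes to the field elsewhere, we must change these spins and later restore them. We overcome this by letting the local fields hold the information in the meantime. A very sparse set of flips, selected for an unusually large reaction field \cite{TAP}, moves the local fields of a small group along a prescribed flow with almost no noise.

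Several ingredients are borrowed. Adjusting fields by successive batches of spins recalls the perceptron algorithm of Kim and Roche \cite{KR}. Recovering a vector from signs of its Gaussian projections is one-bit compressed sensing \cite{PV}. Saving space by recomputation is Savitch's method \cite{Sav}. The optimisation algorithms that we reproduce are those of \cite{Mon,AMS,Sel}.

\section{Driven Dynamics of the SK Spin-Glass}

\subsection{Definitions and Main Results}

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal, whose entries $J_{ij}$, $i<j$, are independent centred Gaussians of variance $1/N$. For $\sigma\in\{-1,1\}^N$ put
\begin{equation}
m(\sigma)=\frac1N\sum_i\sigma_i,\qquad
r(\sigma)=\frac1N\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad
z_i(\sigma)=\sum_jJ_{ij}\sigma_j .
\end{equation}
Each site has a \emph{type} $a_i$. The types are uniform on $\{1,\dots,q\}$, independent of each other and of $J$. The local field is
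\[
h_i(\sigma,t)=z_i(\sigma)+\Delta a_i+\theta(t),
\]
and spin $i$ flips at rate
\begin{equation}\label{eq:rates}
w_i(\sigma,t)=\tfrac12\big[1-\sigma_i\tanh\beta h_i\big]\,\one\{|h_i|\le\kappa\}.
\end{equation}
Thus each site has a Poisson clock of rate one, and when it rings the spin receives a heat-bath update, provided $|h_i|\le\kappa$. Since $h_i$ does not depend on $\sigma_i$, the rates obey detailed balance for
$H=-Nr(\sigma)-\sum_i(\Delta a_i+\theta(t))\sigma_i$. At $\beta=\infty$ a spin flips when this lowers $H$ by at most $2\kappa$.

A \emph{drive} consists of $q$, $\Delta$, a duration $t_f$ and a step function $\theta:[0,t_f]\to\R$. All are deterministic and independent of $N$.

An \emph{iteration} of depth $k$ is given by Lipschitz functions $f_l:\R^{l+1}\to[-1,1]$, applied site by site:
\begin{equation}\label{eq:iter}
v^0=f_0(\omega),\qquad v^l=f_l(\omega,Jv^0,\dots,Jv^{l-1})\quad(1\le l\le k).
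\end{equation}
Its output is $\sigma_i^{\rm alg}=\sgn(v^k_i-\omega_i')$. The seeds $\omega_i$ are i.i.d.\ real variables, the $\omega_i'$ are i.i.d.\ uniform on $[-1,1]$, and $\omega,\omega',J$ are independent.

\begin{theorem}\label{th:sim}
Fix an iteration and $\eps>0$. There is $\kappa_0>0$ such that for each $\kappa\in(0,\kappa_0]$ there are a drive and a number $\beta_0<\infty$ with the following property. The types can be coupled to $(\omega,\omega')$, site by site and independently of $J$, so that for all $\beta\in[\beta_0,\infty]$ the dynamics \eqref{eq:rates} satisfies
\[
\limsup_{N\to\infty}\ \frac1N\,\E\,\#\{i:\sigma_i(t_f)\ne\sigma_i^{\rm alg}\}\le\eps .
\]
The initial state is arbitrary, and may depend on $J$ and on the types.
\end{theorem}

Let $e(\vartheta)=\lim_N\max_\sigma[r(\sigma)+\vartheta m(\sigma)]$, a deterministic limit \cite{AC17}, and define
\[
\mathcal D=\{(m,r):\ |r|+\vartheta m\le e(\vartheta)\ \text{ for all }\vartheta\in\R\}.
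\]
This compact convex set is the region allowed by statics. Indeed, by compactness and the symmetry $J\to-J$, with probability tending to one all $2^N$ points $(m(\sigma),r(\sigma))$ lie in any given neighbourhood of $\mathcal D$.

\begin{theorem}\label{th:plane}
Fix $(m,r)\in\mathcal D$ and $\eps>0$. For every small enough $\kappa>0$ there are a drive and $\beta_0<\infty$ such that, for all $\beta\in[\beta_0,\infty]$ and arbitrary initial states, the dynamics \eqref{eq:rates} satisfies
\[
\limsup_{N\to\infty}\ \E\Big[|m(\sigma(t_f))-m|+|r(\sigma(t_f))-r|\Big]\le\eps .
\]
\end{theorem}

For the point $(0,e(0))$, with $e(0)\approx0.763$, the final configuration is a near ground state of the zero-field SK Hamiltonian $-Nr(\sigma)$.

\subsection{Properties of the Exchange Interactions}

We regard a type as a finite string of independent uniform labels. The sets of sites on which we act are unions of types. The \emph{density} of a set is the limit of its size divided by $N$; the densities of unions of types are taken rational. To split a set into parts we append a new label. The number $q$ is fixed only at the end.

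We write $J_{UV}$ for a submatrix and $\|\cdot\|$ for Euclidean and operator norms. The letters $C,c$ denote positive constants. They may depend on the data of the statement being proved, but not on the parameters chosen in its proof. For two configurations put
\begin{equation}\label{eq:mixed}
\tilde z_i(\sigma,\sigma^*)=\sum_{j:\,a_j<a_i}J_{ij}\sigma_j^*+\sum_{j:\,a_j\ge a_i}J_{ij}\sigma_j .
\end{equation}
This is the field met by site $i$ if $\sigma$ is changed into $\sigma^*$ one type at a time.

\begin{lemma}\label{le:gauss}
Let the sets of sites below be independent of $J$ and have positive densities. Each statement holds with probability tending to one, and $C$ is universal.
\begin{itemize}
\item[(i)] $\|J\|\le3$, $\max|J_{ij}|\le N^{-1/3}$, and $\sum_{j\in U}J_{ij}^2$ tends to the density of $U$ uniformly in $i$. If $U,V$ have density at most $\nu$, then $\|J_{UV}\|\le C\sqrt\nu$. This remains true when a set of entries, chosen independently of $J$, is replaced by zeros.
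\item[(ii)] Given $\eta>0$, let $A\subset\R$ be a fixed set whose length is small enough in terms of $\eta$ alone. For all $\sigma,\sigma^*$, at most $\eta N$ sites have $\tilde z_i(\sigma,\sigma^*)\in A$. For disjoint $Y,S$ the same holds for the components of $J_{YS}\sigma_S$, the permitted length depending also on the density of $S$.
\item[(iii)] Let $Y,R$ be disjoint, of densities $\mu,\nu$, and let $\psi$ be Lipschitz with $|\psi|\le2$. For all $d\in\{0,\pm2\}^Y$, with $\gamma_d$ a centred Gaussian of variance $\|d\|^2/N$,
\begin{gather*}
\Big\|J_{YR}\,\psi(J_{RY}d)-\frac{|R|}{N}\,\E\psi'(\gamma_d)\,d\Big\|^2\le C\nu|Y|,\\
\frac1{|R|}\sum_{j\in R}\psi((J_{RY}d)_j)\le\E\psi(\gamma_d)+C\sqrt{\mu/\nu}.
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
The first three claims of (i) are standard. For unit vectors $x,y$, the variable $x\cdot J_{UV}y$ is Gaussian with variance at most $2/N$, whether or not entries have been removed. A union bound over $\frac14$-nets gives the norm bound.

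For (ii) we may assume $\eta<1/4$. For fixed $\sigma,\sigma^*$ the $\tilde z_i$ have variance $1-1/N$ and covariances $\pm1/N$. Any $\lceil\eta N\rceil$ of them therefore have a covariance matrix bounded below by $\frac12$, and a joint density bounded by one. The failure probability is at most $4^N2^N|A|^{\eta N}$. The components of $J_{YS}\sigma_S$ are independent with variance $|S|/N$, and the same count applies.

For (iii) fix $d$ and a unit vector $x\in\R^Y$. The terms $(J_{RY}x)_j\psi((J_{RY}d)_j)$, $j\in R$, are independent, with sub-Gaussian norm at most $C/\sqrt N$. By Gaussian integration by parts each has mean $(x\cdot d)\E\psi'(\gamma_d)/N$. Their sum deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/\nu}$. Take a union bound over $3^{|Y|}$ vectors $d$ and a $\frac12$-net of $5^{|Y|}$ vectors $x$. The last inequality follows in the same way from Hoeffding's bound.
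\end{proof}

We use finitely many of these events, and work on their intersection without further comment. They hold for all configurations at once. We shall therefore not need to know how the state of the driven system is correlated with $J$.

\subsection{Pulses}

A \emph{pulse} on a set $U$ is one of the following two prescriptions. In both, spins outside $U$ are to stay unchanged.
\begin{description}
\item[Soft pulse.] A Lipschitz function $p:\R\to[0,1]$ is given. A spin of $U$ that is up turns down if and only if $u_i\le p(z_i)$. The $u_i$ are independent uniform variables on $[0,1]$, independent of $J$, the types and the past. Nothing is prescribed for spins of $U$ that start down.
\item[Hard pulse.] A sign and a locally finite union of intervals $A$ are given. A spin of $U$ takes this sign if $z_i\in A$, and is otherwise unchanged.
\end{description}
A pulse is \emph{executed with tolerance} $\eta$ from $\sigma$ if there is a random configuration $\sigma^*$, equal to $\sigma$ outside $U$, with the following property. Except at an expected number $\eta N$ of sites, the final state agrees with $\sigma^*$ and obeys the prescription with $z_i$ replaced by $\tilde z_i(\sigma,\sigma^*)$. A \emph{programme} is a finite list of pulses, independent of $N$ and $J$.

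\begin{lemma}\label{le:pulse}
Fix a programme and $\eta>0$. For every small enough $\kappa$ there are a drive and $\beta_0$ such that, for $\beta\ge\beta_0$ and large $N$, the dynamics executes the pulses in succession, each with tolerance $\eta$, from any initial state.
\end{lemma}

\begin{proof}
It is enough to obtain tolerance $C\eta$. Consider a pulse that turns spins down; the other case is its mirror image. We give the types in $U$ one turn each, in increasing order. In the turn of type $a$ we run through the integers $j$ with $|j\kappa|\le M+1$ in increasing order, and hold $\theta=-\Delta a-(j+1)\kappa$ for a time $t_j$. For $i\in U$ let $\sigma_i^*$ be the spin at the end of its own turn. Then $\tilde z_i$ is known at the start of that turn. By Lemma \ref{le:gauss}(i), $\|\tilde z\|^2\le CN$, so we can fix $M$ such that at most $\eta N$ sites have $|\tilde z_i|>M$.

Suppose first that $\beta=\infty$, that only type $a$ moves in its turn, and that the exchange field at each of its sites stays equal to $\tilde z_i$. Put $I_j=(j\kappa,(j+1)\kappa)$. A site with $\tilde z_i\in I_j$ is turned up by a ring in step $j-1$ and down by a ring in step $j$. Other rings have no effect.

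For a soft pulse take $1-e^{-t_j}=(1-\eta)p(j\kappa)$. Step $j-1$ does nothing to a spin that starts up. Given the past at the start of the turn, the clocks are independent, so the event of a ring in step $j$ can be represented as $\{u_i\le(1-\eta)p(j\kappa)\}$. The error probability is at most $\eta+C\kappa$.

For a hard pulse take $t_j=\log(1/\eta)$ if $I_j\subset A$, and $t_j=0$ otherwise. The error probability is at most $\eta$ unless $\tilde z_i$ is within $2\kappa$ of the boundary of $A$. For small $\kappa$ this concerns at most $\eta N$ sites with $|\tilde z_i|\le M$, by Lemma \ref{le:gauss}(ii).

Now fix $\kappa$, and with it the duration $\bar t$ of a turn, and compare with the true dynamics using the same clocks. By Lemma \ref{le:gauss}(ii), for small $s$ at most $\eta N$ sites have $|\tilde z_i|\le M$ and $\tilde z_i$ within $2s$ of $\kappa\Z$. We discard them.

A spin can flip outside its turn only if $|z_i|\ge\Delta/2$, when $\Delta$ is large. At any time there are at most $36N/\Delta^2$ such sites. The expected number of these flips is thus at most $Cq\bar tN/\Delta^2$, and their effect on all fields vanishes as $\Delta\to\infty$.

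Apart from them, the squared norm of $z-\tilde z$ on type $a$ is at most $CN/q^2$ throughout its turn, by Lemma \ref{le:gauss}(i). Summing over turns, the expected number of rings at which $|z_i-\tilde z_i|>s$ is at most $C\bar tN/(qs^2)$. At every other ring, the sign of $h_i$ and the truth of $|h_i|\le\kappa$ are as supposed above, and $|h_i|\ge s$. A thermal error there has probability at most $e^{-2\beta s}$. Choose $q$ large by appending a label, and then $\Delta$ and $\beta_0$. One choice serves for all the pulses.
\end{proof}

From now on we design programmes. The symbol $o(1)$ denotes a quantity that vanishes in mean when first $N\to\infty$ and then the tolerance tends to zero, \emph{with the programme fixed}. Changing $o(N)$ spins changes $z$ and $\tilde z$ by $o(N)$ in squared norm, by Lemma \ref{le:gauss}(i). Statements that a set is all up, or is unchanged, are meant up to $o(N)$ sites.

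The hard pulse with $A=\R$ turns all of $U$ up; we call it $\SET(U)$. Followed by the soft pulse with $p=\frac12$ it gives independent fair signs; we call this $\RAND(U)$.

Consider a soft pulse with Lipschitz constant $\ell$ on a set $U$ of density $\nu$ that is all up. The mean square of $\tilde z_i-z_i(\sigma)$ over $U$ is at most $C\nu$. Using $\tilde z_i$ instead of $z_i(\sigma)$ matters only if they differ by more than $y$, or if $|u_i-p(z_i(\sigma))|\le\ell y$. Optimising over $y$ shows that it matters at an expected number of sites not exceeding
\begin{equation}\label{eq:parallel}
C(\ell^2\nu)^{1/3}|U| .
\end{equation}

\section{Memory in the Local Fields}

\subsection{Prescribed Flow of the Local Fields}

Flipping a set $Y$ of density $\mu$ disturbs its own fields by an amount of order $\sqrt\mu$. We show that these fields can nevertheless be controlled with a far greater precision. Put $\zeta=z_Y/\sqrt\mu$, and write $|X|^2=\|X\|^2/|Y|$ for vectors $X\in\R^Y$.

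\begin{lemma}\label{le:flow}
Let $\varphi:\R\to[-1,1]$ be Lipschitz, and let $\Phi_\tau$ be the time-$\tau$ map of $\dot\zeta=\varphi(\zeta)$. Fix $\tau,\eps,\nu_0>0$, and let $\mu$ be small enough. For disjoint sets $Y,K$ of densities $\mu,\nu_0$ there is a programme on $Y\cup K$ with the following effect. From any state with $Y\cup K$ all up, it ends with $Y$ all up and
\[
\E\,\big|\zeta^{\rm final}-\Phi_\tau(\zeta^{\rm initial})\big|^2\le\eps+o(1).
\]
\end{lemma}

\begin{proof}
We choose large parameters $n,\lambda,L$ in this order, then a small $p$ with $pL<1$, and finally $\mu$. Split $Y$ into parts $V_1,\dots,V_n$ of equal density. Reserve $G\subset K$ of density $\nu_0/2$. Put
\[
s=\sqrt{2\mu/n},\qquad \mathcal C=[\lambda-1,\lambda+1]+4\lambda\Z,
\]
and let $\Lambda$ be the tent function $\max(0,1-|y|)$ repeated with period $4\lambda$.

A \emph{kick} of a part $V$ uses a set $R\subset K\setminus G$ of density $L\mu$ that has not been used before. It has six steps.
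\begin{enumerate}
\item A soft pulse on $V$ with probability $\frac12[1-\varphi(z/\sqrt\mu)]$. Call the resulting spins $x$.
\item $\RAND(G)$.
\item A soft pulse on $R$ with probability $p\Lambda(z/s)$.
\item $\RAND(V)$. Call the new fair signs $x'$.
\item A hard pulse on $R$ that turns a spin up unless $z/s\in\mathcal C$.
\item $\SET(V\cup G)$.
\end{enumerate}
A spin of $R$ thus stays down only if step 4 shifts its field by about $\lambda s$, modulo $4\lambda s$. Step 2 makes the previous value of that field irrelevant.

\medskip\noindent\emph{The surviving spins.}
Let $F=\{j\in R:u_j\le p\}$, with the variables $u_j$ of step 3. This set is independent of $J$ and has density $pL\mu$. Up to $o(N)$ sites, only spins in $F$ flip in steps 3 and 5. Let $Q\subset F$ consist of those that end down. Up to $o(1)$, the kick changes $\zeta$ by
\[
X=-2\mu^{-1/2}J_{YR}\one_Q .
\]

Condition on the history up to the end of step 1, and on $x'$. Put $d=x'-x$, extended by zero to $Y$. Then $\|d\|^2/N=s^2+o(1)$. Put $\gamma=J_{RY}d/s$, and let $sy_j$ be the field at $j\in R$ after step 2. If the flips in $F$ did not affect the fields in $F$, we would have
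\begin{equation}\label{eq:survive}
j\in Q\iff u_j\le p\Lambda(y_j)\ \text{ and }\ y_j+\gamma_j\in\mathcal C .
\end{equation}
By Lemma \ref{le:gauss}(i) and the Berry-Esseen theorem, the fair signs on $G$ make $y_j$ asymptotically Gaussian with variance $\nu_0/(2s^2)$, uniformly in $j$. For small $\mu$ this Gaussian is nearly uniform modulo $4\lambda$, whatever its mean. The probability of the right side of \eqref{eq:survive}, divided by $p$, is therefore uniformly close to $\psi(\gamma_j)$, where
\[
\psi(\gamma)=\frac1{4\lambda}\int_{-1}^1(1-|y|)\,\one\{y+\gamma\in\mathcal C\}\,dy .
\]

In units of $s$, the flips in $F$ shift the fields used in steps 3 and 5 by at most $CpLn$ in mean square over $F$. This is Lemma \ref{le:gauss}(i) for $J_{FF}$. Fix $\iota>0$. At a site of $F$, \eqref{eq:survive} can fail only if a shift exceeds $\iota$, or $|u_j/p-\Lambda(y_j)|\le\iota$, or $y_j+\gamma_j$ is within $\iota$ of the boundary of $\mathcal C$. For small $\mu$ the expected fraction of such sites in $F$ is at most $C(pLn/\iota^2+\iota)$. Hence
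\begin{equation}\label{eq:prob}
\sum_{j\in R}\big|\Prob(j\in Q)-p\psi(\gamma_j)\big|\le\eps'p|R|+o(N),
\end{equation}
where $\eps'\to0$ as $p,\mu\to0$ at fixed $n,\lambda,L$. Each term is at most $p$, so the sum of the squares is at most $\eps'p^2|R|+o(N)$.

\medskip\noindent\emph{Drift and noise of a kick.}
For a standard Gaussian $Z$ put
\[
\psi_0=\E\psi(Z),\qquad \psi_1=\E\psi'(Z)=\E Z\psi(Z),\qquad \alpha=pL\psi_1\sqrt{2n}.
\]
The function $\psi$ consists of identical bumps of half-width $2$, centred at the points of $\lambda+4\lambda\Z$. For large $\lambda$ the bump at $\lambda$ dominates both averages. So $\psi_1>0$ and
\begin{equation}\label{eq:ratio}
\psi_0/\psi_1\to0\qquad(\lambda\to\infty).
\end{equation}

Apply Lemma \ref{le:gauss}(iii) to $\psi(\cdot/s)$, and use \eqref{eq:prob} with $\|J_{YR}\|^2\le CL\mu$. This gives
\begin{equation}\label{eq:drift}
\big|\E[X\mid x,x']+\alpha d\big|^2\le Cp^2L^2(L^{-1}+\eps')+o(1),
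\end{equation}
where the conditioning includes the earlier history. Since $\|J_{YF}\|^2\le C\mu$, the second inequality of Lemma \ref{le:gauss}(iii) gives
\begin{equation}\label{eq:noise}
\E|X|^2\le C\,\E|Q|/|Y|\le CpL(\psi_0+L^{-1/2}+\eps')+o(1).
\end{equation}
Now $pL=\alpha/(\psi_1\sqrt{2n})$. Using \eqref{eq:ratio} choose $\lambda$, then $L$, then $p$ and $\mu$, so that \eqref{eq:drift} is at most $\alpha^2n^{-3}$, \eqref{eq:noise} is at most $\alpha n^{-2}$, and $\alpha\le n^{-2}$. We omit $o(1)$ terms in the rest of the proof.

Averaging over $x'$ turns $-d$ into $x$. By \eqref{eq:parallel}, the mean of $x$ differs from $\varphi(\zeta)$ on $V$ by at most $Cn^{-1/3}|V|$ in squared norm. A kick of $V_a$ therefore has the form
\[
X_a=\alpha\big[\varphi(\zeta)\one_{V_a}+b_a+b_a'\big]+M_a .
\]
Here $b_a$ is supported on $V_a$, the $M_a$ are martingale differences, and
\[
\E|b_a|^2\le Cn^{-4/3},\qquad \E|b'_a|^2\le n^{-3},\qquad \E|M_a|^2\le\E|X_a|^2\le\alpha n^{-2}.
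\]

\medskip\noindent\emph{Summing the kicks.}
A round consists of one kick of each part. Within a round, $\zeta$ moves by at most $\alpha$ in mean square. As the parts are disjoint, evaluating all the terms $\varphi(\zeta)\one_{V_a}$ at the start of the round changes their sum by at most $Cn\alpha\le C/n$ in mean square. A round thus acts as
\[
\zeta\mapsto\zeta+\alpha[\varphi(\zeta)+b]+M,\qquad \E|b|^2\le Cn^{-1/3},\quad \E|M|^2\le\alpha/n,
\]
with $M$ a martingale difference. After $\lfloor\tau/\alpha\rfloor$ rounds, Gronwall's inequality bounds the mean square distance from $\Phi_\tau(\zeta^{\rm initial})$ by $Cn^{-1/3}$. This fixes $n$. The number of kicks does not depend on $\mu$, so for small $\mu$ all the sets $R$ fit into $K\setminus G$.
\end{proof}

\subsection{Transfer Between Two Sets of Spins}

We can now set the fields of $Y$ to zero modulo a period, erase another set, and magnify the trace that its erasure leaves on $Y$.

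\begin{lemma}\label{le:move}
Let $f:\R\to[-1,1]$ be Lipschitz, fix $\rho,\eps,\nu_0>0$, and let $\mu$ be small enough. For disjoint sets $Y,S,K$ of densities $\mu,\rho\mu,\nu_0$ there is a programme on their union with the following effect. From any $\sigma$, it ends with $S\cup K$ all up. Except at an expected $\eps|Y|+o(N)$ sites, the final spins of $Y$ agree with conditionally independent signs of means $f(g_i)$, where
\[
g=\mu^{-1/2}J_{YS}(\one-\sigma_S).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:gauss}(i) there is $M$, independent of $\mu$ and $\sigma$, such that $|g_i|\le M$ at all but $\eps|Y|$ sites. The flow $\dot\zeta=\pm\sin(2\pi\zeta/P)$ multiplies $\tan(\pi\zeta/P)$ by $e^{\pm2\pi\tau/P}$ in time $\tau$. Choose $A$ large. Then choose $P\ge8A(M+2)$ so large that the flow which multiplies this tangent by $A$ takes each $|\zeta|\le M+1$ to within distance $1$ of $A\zeta$.

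Split $K$ into equal parts $G,K_1,K_2$ and proceed as follows.
\begin{enumerate}
\item Apply $\SET(Y\cup K)$ and $\RAND(G)$. For small $\mu$ each $\zeta_i$ is now nearly uniform modulo $P$, as in the preceding proof.
\item Run the contracting flow by Lemma \ref{le:flow}, using $K_1$. Take its duration and accuracy such that all but an expected $\eps|Y|$ of the $\zeta_i$ end within $\eps$ of $P\Z$.
\item Apply $\SET(S)$. This adds $g$ to $\zeta$.
\item Run the expanding flow with factor $A$, using $K_2$. At all but an expected $C\eps|Y|$ sites, $\zeta_i$ is now within $A\eps+2$ of $Ag_i$ modulo $P$.
\item Apply a soft pulse to $Y$ whose probability is $P$-periodic in $\zeta$, equals $\frac12[1-f(\zeta/A)]$ for $|\zeta|\le P/4$, and has Lipschitz constant $C/A$ in $\zeta$. Then apply $\SET(K)$.
\end{enumerate}
Compare the result with the signs defined by $u_i\le\frac12[1-f(g_i)]$. By \eqref{eq:parallel}, the expected fraction of disagreements is at most $C(\eps+A^{-2/3})+o(1)$. Since $\eps$ and $A$ are free, the lemma follows.
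\end{proof}

\subsection{Spin Inversion}

From now on we reserve a set $K$ of positive density as scratch space. It is all up before and after each operation. Call a map on the spins outside $K$ \emph{realisable} if, for every $\eps>0$, some programme produces its value from any initial state, up to an expected $\eps N+o(N)$ wrong spins.

\begin{lemma}\label{le:inv}
For every set $S$ disjoint from $K$, the map $\INV(S):\sigma_S\mapsto-\sigma_S$ is realisable.
\end{lemma}

\begin{proof}
Take $L$ large and then $\delta$ small. Split $S$ into sets $B$ of density $\delta$, and treat them one after another. Choose $D\subset K$ of density $L\delta$, and use half of $K$, disjoint from $D$, as the scratch space of Lemma \ref{le:move}. Let $x=\sigma_B$.

First transfer from $B$ to $D$, with relative error $1/L$, so that $D$ carries independent signs $y$ with means
\[
\bar y=\tanh\big(\delta^{-1/2}J_{DB}(\one-x)\big).
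\]
This erases $B$. Apply Lemma \ref{le:gauss}(iii) with $d=\one-x$ and $\psi=1-\tanh(\cdot/\sqrt\delta)$. Up to a vector of squared norm $CL\delta|B|$, we get
\[
J_{BD}(\one-\bar y)=-L\sqrt\delta\,c_x(\one-x),\qquad c_x=\E\cosh^{-2}(\gamma_d/\sqrt\delta).
\]
The variance of $\gamma_d/\sqrt\delta$ is at most $5$, so $c_x\ge c_0$ for a universal $c_0>0$.

The independent fluctuations $y-\bar y$ add an expected squared norm of at most $\sum_{i\in B,j\in D}J_{ij}^2\le CL\delta|B|$. The $|D|/L$ transfer errors add no more than this, because $\|J_{BD}\|^2\le CL\delta$. For the actual spins on $D$ we conclude that
\[
\E\Big\|\frac{J_{BD}(\one-\sigma_D)}{L\sqrt\delta}+c_x(\one-x)\Big\|^2\le\frac CL|B|+o(N).
\]

Now transfer from $D$ back to $B$, again with relative error $1/L$. Use a Lipschitz function $f$ with $f(g)=-1$ for $g\ge-c_0L/2$ and $f(g)=1$ for $g\le-c_0L$. The result is $-x$, except at an expected $C|B|/L+o(N)$ sites. All other spins outside $K$ are unchanged. Summing over the sets $B$ gives a total error of at most $CN/L+o(N)$.
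\end{proof}

\subsection{Partial Local Fields}

A site feels only the sum of all contributions to its field. Inversion lets us separate the contribution of one set without losing the spins of that set.

\begin{lemma}\label{le:read}
For disjoint sets $Y,S$ outside $K$ and $b\in\R$, the map
\[
\READ(Y,S,b):\quad\sigma_i\mapsto\sgn\big((J_{YS}\sigma_S)_i-b\big)\qquad(i\in Y)
\]
is realisable. So is every finite composition of maps $\SET$, $\INV$ and $\READ$.
\end{lemma}

\begin{proof}
Put $g=J_{YS}\sigma_S$. Split $Y$ into parts $U$ of small density $\nu$, and treat them in turn. For each part, run through $y\in\iota\Z\cap[-M,M]$ in increasing order and do the following:
\begin{quote}
turn up the spins of $U$ with $z>y+b$; apply $\INV(S)$;\\
turn down the spins of $U$ with $z>y-b$; apply $\INV(S)$.
\end{quote}

Let $z_i^0$ be the field at $i\in U$ due to sites outside $S$, at the start of the treatment of $U$. Suppose that the fields used at $i$ in all these pulses are within $\iota$ of $z_i^0+g_i$ and $z_i^0-g_i$ respectively. Suppose also that $|z_i^0|\le M-2\iota$ and $|g_i-b|>3\iota$.

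If $g_i>b$, the spin is turned up at the first grid point $y\ge z_i^0$, and it can be turned down only for $y<z_i^0$. So it ends up. In the same way it ends down if $g_i<b$.

It remains to count the other sites. By Lemma \ref{le:gauss}(ii), few have $|g_i-b|\le3\iota$ when $\iota$ is small. The vector $z^0$ differs from a fixed partial field by a block-triangular part of $J_{YY}$ applied to a bounded vector. Hence $\|z^0\|^2\le CN$, and few sites have $|z_i^0|>M-2\iota$ when $M$ is large. In each pulse, flips within $U$ shift its fields by at most $C\nu$ in mean square. So the first supposition fails for a fraction at most $CM\nu/\iota^3$ of $U$. Choose $\nu$ small, and finally make the finitely many inversions accurate enough by Lemma \ref{le:inv}.

For compositions, note that $\READ$ is uniformly continuous in the Hamming distance per spin. If two inputs differ at $\eps N$ sites, the new spins on $Y$ differ only where $|g_i-b|\le\iota$, and at no more than $36\eps N/\iota^2$ further sites. The maps $\SET$ and $\INV$ do not increase this distance. We can therefore choose the accuracies of the factors successively, starting with the last.
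\end{proof}

\section{Steering the Order Parameters}

By Lemmas \ref{le:pulse} and \ref{le:read}, Theorem \ref{th:sim} will follow once we find a finite list of \emph{exact} maps $\SET$, $\INV$, $\READ$ whose result is close to $\sigma^{\rm alg}$. We work with these exact maps in the next two subsections. The list starts by turning all spins up. At each later stage, the configuration depends only on $J$ and on the labels used so far.

\subsection{Storage and Logic}

Almost all spins must end up holding the output, so there is little room for intermediate results. We set aside a work area of small density $\eps_0$, half of which is $K$. The remaining sites are split into \emph{blocks} of density $\delta$, where $\delta^{-1/2}$ is a large integer. The other half of the work area supplies \emph{cells}, each of density $\sqrt\delta$. We shall need only $O(\log(1/\delta))$ cells, so they fit when $\delta$ is small.

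Call a set of sites \emph{negligible} if its expected size is at most $Ce^{-c/\sqrt\delta}N$ for large $N$. The constants will be uniform over all operations, and the number of operations will be polynomial in $1/\delta$. The union of their negligible sets is then still negligible.

The contents of a block depend on $J$ in an unknown way. We remove this dependence by multiplying them by a \emph{mask} $\xi$, a new label consisting of fair signs. This multiplication is the map $\INV$ on the sites of the block with $\xi_i=-1$.

\begin{lemma}\label{le:store}
Let $B$ be a block and $W$ a cell. Let $x\in\{-1,1\}^B$ be determined before the mask $\xi$ is first used, and suppose that $\sigma_B=\xi x$ outside a negligible set. After $\READ(W,B,0)$ we have, outside a negligible subset of $B$,
\[
\big|(J_{BW}\sigma_W)_i-c_*\xi_ix_i\big|\le c_*/4,\qquad c_*=\sqrt{2/\pi}.
\]
\end{lemma}

\begin{proof}
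Given $B$ and $W$, the vector $\chi=\xi x$ is uniform and independent of $J$. Put $y=\sgn(J_{WB}\chi)$. Given $\chi$, the quantity $\chi_i(J_{BW}y)_i$ is a sum of $|W|$ independent terms of sub-Gaussian norm at most $C/\sqrt N$. By symmetry between the sites of $B$, its mean is
\[
\frac{|W|}{|B|}\,\E|(J_{WB}\chi)_j|=\frac{c_*|W|}{\sqrt{N|B|}}\longrightarrow c_* .
\]
It differs from $c_*$ by more than $c_*/8$ with probability at most $2e^{-c/\sqrt\delta}$.

Suppose $\sigma_B$ and $\chi$ differ at an expected number at most $\rho N$ of sites. Then $\sigma_j\ne y_j$ requires $|(J_{WB}\chi)_j|\le\rho^{1/3}$ or $|(J_{WB}(\sigma_B-\chi))_j|>\rho^{1/3}$. The expected number of such $j$ is at most $C\delta^{-1/2}\rho^{1/3}N$. Since $\|J\|\le3$, the same bound, with another $C$, holds for the number of $i$ with $|(J_{BW}(\sigma_W-y))_i|>c_*/8$.
\end{proof}

To \emph{store} the spins $x$ of $B$ in $W$, multiply them by a new mask, apply $\READ(W,B,0)$, and multiply by the mask again. We then call $W$ a \emph{register} of $B$ with \emph{value} $x$. To \emph{load} it, apply $\READ(B,W,0)$ and multiply by its mask. By Lemma \ref{le:store} this returns $x$ outside a negligible set, as long as $W$ has not been overwritten. The value is by definition what was on $B$ at the time of storage. The error bound is therefore the same for every register, whatever errors came earlier.

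Negations, and constants that depend on the labels, are obtained from $\INV$ and $\SET$. For the conjunction of two values $x,x'$, take one new mask $\xi$. Load $x$, multiply by $\xi$, and read the result into a spare cell $W$. Do the same for $x'$ and another spare cell $W'$. By Lemma \ref{le:store}, the field from $W\cup W'$ is within $c_*/2$ of $c_*\xi_i(x_i+x_i')$ outside a negligible set. Read it with threshold $c_*\xi_i$, treating the two signs of $\xi_i$ separately, and multiply by $\xi$. The result is $\sgn(x_i+x_i'-1)$, which we store.

It follows that we can evaluate, site by site, any function of finitely many labels and of $O(\log(1/\delta))$ register bits. Each output bit is computed from its disjunctive normal form, with the entries of the truth table as label-dependent constants. This takes polynomially many gates in $1/\delta$, and a bounded number of spare cells.

Finally, every operation begins by storing the present spins of the one or two blocks that it uses, and ends by loading them back. It then changes the blocks only on a negligible set.

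\subsection{Execution of an Iteration}

\begin{proof}[Proof of Theorem \ref{th:sim}]
Let two labels record fine equiprobable quantile intervals of $\omega_i$ and $\omega_i'$. They define finite-valued approximations $\hat\omega_i,\hat\omega_i'$. Let $J^\circ$ keep only those entries of $J$ that join two different blocks. Let $\bar v^l$ be the iterates \eqref{eq:iter} with $J^\circ,\hat\omega$ in place of $J,\omega$.

For $v\in[-1,1]^N$, Lemma \ref{le:gauss}(i) bounds the squared norm of $(J-J^\circ)v$ on the blocks by $C(\eps_0+\delta)N$. The $f_l$ are bounded and Lipschitz, and the work area has density $\eps_0$. By induction, $\E\|\bar v^k-v^k\|^2/N$ is as small as we wish once $\eps_0$ and $\delta$ are small and the quantiles are fine. It remains to compute $\bar v^k$.

\medskip\noindent\emph{Multiplication.}
Put $n=\delta^{-k-2}$. Suppose registers of a block $B'$ hold, in binary, a vector $v$ with entries in $\{-1+2j/n:0\le j\le n\}$. Define $\chi^j_i=1$ if $v_i\ge-1+2j/n$, and $\chi_i^j=-1$ otherwise. Then $v=n^{-1}\sum_{j=1}^n\chi^j$.

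Let $B\ne B'$. For each $j$ and each $b\in n^{-1}\Z\cap[-n^2,n^2]$, place $\chi^j$ on $B'$, apply $\READ(B,B',b)$, store the result, and add it to a counter held in registers of $B$. For $|g|\le n^2-1$,
\[
\sum_b\sgn(g-b)=2ng+O(1).
\]
This remains true if $g$ is perturbed by at most $1/n$ in each term. Errors in placing $\chi^j$ cause larger perturbations only on a negligible set. At most $CN/n^3$ sites have $|(J_{BB'}\chi^j)_i|>n^2-1$ for some $j$. Outside these sites and a negligible set, the increment of the counter divided by $2n^2$ is therefore $(J_{BB'}v)_i+O(1/n)$.

\medskip\noindent\emph{Recursion.}
To compute level $l$ on $B$, open one counter for each $l'<l$. For each $l'<l$ and each $B'\ne B$, compute level $l'$ on $B'$ afresh, multiply as above into counter $l'$, and release the registers of that subcomputation. Then evaluate $f_l$ on $\hat\omega$ and the rescaled counters, and round to the grid.

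At most $k+1$ levels are open at once, and each uses $O(\log n)$ cells. The total number of operations is polynomial in $1/\delta$, since $k$ is fixed. These are the two bounds assumed above.

Let $e_lN$ bound, for large $N$, the expected squared distance between the result of any level-$l$ computation and $\bar v^l$ on its block. Rounding gives $e_0\le C/n^2$. At level $l$, the multiplication errors sum to $O(1/(n\delta))$ outside $CN/(\delta n^3)$ sites and a negligible set. The errors of the subcomputations at one level $l'$ lie on disjoint blocks. Their image under $J$ thus has expected squared norm at most $9e_{l'}N/\delta$. Since $f_l$ is bounded and Lipschitz, we can take
\[
e_l\le C\Big[(n\delta)^{-2}+\delta^{-1}\max_{l'<l}e_{l'}\Big].
\]
Hence $e_k\le Cn^{-2}\delta^{-k-1}$. The sum of the errors over all blocks is at most $C\delta^{k+2}N$.

\medskip\noindent\emph{Output.}
For each block in turn, compute level $k$, subtract $\hat\omega'$, and take the sign. Load this sign onto the block and leave it there. All later operations disturb it only on a negligible set. Since $\omega_i'$ is uniform and independent of $v_i^k$, we have $\Prob(|v_i^k-\omega_i'|\le y)\le y$. A small mean square error therefore changes only a small fraction of the signs. Counting the whole work area as wrong, we obtain a total error below $\eps N/2$. Lemmas \ref{le:read} and \ref{le:pulse} turn this list of maps into a drive, with a further error below $\eps N/2$.
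\end{proof}

\subsection{The Accessible Region of the Flow Diagram}

For $\gamma:[0,1)\to[0,\infty)$ define the Parisi functional
\begin{equation}\label{eq:parisi}
\mathcal P_\vartheta(\gamma)=\Psi(0,\vartheta)-\frac12\int_0^1t\gamma(t)\,dt,
\qquad
\partial_t\Psi+\tfrac12\big(\Psi_{xx}+\gamma\Psi_x^2\big)=0,\quad\Psi(1,x)=|x|.
\end{equation}
We use the following known results. The functions $m$ and $r$ are extended to the cube $[-1,1]^N$ by their defining formulae.
\begin{enumerate}
\item[(a)] $e(\vartheta)$ is the minimum of $\mathcal P_\vartheta$ over integrable nondecreasing $\gamma$ \cite{AC17}.
\item[(b)] Suppose $\mathcal P_\vartheta(\gamma)\ge e(\vartheta)$ for all nonnegative step functions $\gamma$, monotone or not. By $L^1$ continuity, the minimiser in (a) then minimises over the extended class of \cite{AMS}. In this case, for each $\eps>0$, an approximate message passing algorithm with finitely many Lipschitz steps gives $v\in[-1,1]^N$ with $r(v)+\vartheta m(v)\ge e(\vartheta)-\eps$, with probability tending to one. See \cite[Theorem 3]{AMS} for $\vartheta=0$, and \cite[Lemma 1.4, Theorem 3]{Sel} otherwise. Here $v$ is the last iterate truncated to the cube, before rounding.
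\item[(c)] The iterates of such algorithms, and of any iteration \eqref{eq:iter}, have deterministic limiting joint empirical laws, with convergence of second moments \cite[Proposition 3.1]{AMS}. The reduction of general iterations to message passing is that of \cite{CMW}.
\item[(d)] At positive temperature and in any uniform field, the support of the SK Parisi measure is an interval $[q_-,q_+]$, possibly a point \cite{Lop1,Lop2}.
\end{enumerate}

For $\vartheta=0$ the hypothesis of (b) is known \cite{Chen,AMS}. For other fields it follows from (d) by a standard convexity argument, which we include.

Take an auxiliary inverse temperature $b$. Let $\gamma_b$ be $b$ times the distribution function of the Parisi measure. Let $\Psi^b$ solve \eqref{eq:parisi} for $\gamma_b$, with terminal value $b^{-1}\log2\cosh bx$. The corresponding value of the functional is $\lim(bN)^{-1}\log Z_N\ge e(\vartheta)$, where $Z_N$ is the partition function \cite{Tal}. Let
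\[
dX_t=\gamma_bU_t\,dt+dW_t,\quad X_0=\vartheta,\qquad U_t=\Psi^b_x(t,X_t),\qquad \Gamma(t)=\E U_t^2,
\]
with $W$ a Brownian motion. Then $U$ is a martingale and $\Gamma'(t)=\E\Psi^b_{xx}(t,X_t)^2$. On $[q_-,q_+]$ the optimality conditions \cite{JT} give $\Gamma(t)=t$ and $\Gamma'(t)\le1$.

Insert $U$ as a control in the variational formula \cite{AC15} for a step function $\gamma\ge0$:
\[
\Psi(0,\vartheta)\ge\E\Big|\vartheta+W_1+\int_0^1\gamma U_t\,dt\Big|-\frac12\int_0^1\gamma\Gamma\,dt .
\]
This inequality follows from It\^o's formula and does not need monotonicity. Replace $|x|$ by $b^{-1}\log2\cosh bx$, at a cost of at most $b^{-1}\log2$, and bound this convex function below by its tangent at $X_1$. Since $\E U_1U_t=\Gamma(t)$, we find
\[
\mathcal P_\vartheta(\gamma)\ge e(\vartheta)-\frac{\log2}b+\frac12\int_0^1(\gamma-\gamma_b)(\Gamma(t)-t)\,dt .
\]

On $[0,q_-)$ we have $\gamma_b=0$, so $\Psi^b_{xx}(t,X_t)$ is a martingale. Thus $\Gamma'\le\Gamma'(q_-)\le1$ and $\Gamma(t)\ge t$, and the integrand is nonnegative. On $[q_-,q_+]$ it vanishes. On $[q_+,1]$ we have $\gamma_b=b$ and $\Psi_x^b=\tanh bx$, whence
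\[
b(1-q_+)=\E\Psi^b_{xx}(q_+,X_{q_+})\le1 .
\]
There $|\Gamma(t)-t|\le1/b$, so this interval contributes $O(1/b)$. Letting $b\to\infty$ gives the hypothesis of (b).

\begin{proof}[Proof of Theorem \ref{th:plane}]
We first bring the algorithms of (b) into the form \eqref{eq:iter}. Their reaction terms have deterministic coefficients and can be absorbed into the Lipschitz functions. The diagonal of their interaction matrix has vanishing norm and can be dropped. Truncate each vector at $\pm M$ before it is multiplied by $J$. By (c), $\|J\|\le3$ and induction, the resulting mean square error vanishes as $N\to\infty$ and then $M\to\infty$. Dividing these vectors by $M$ gives \eqref{eq:iter}.

The function $e$ is convex. By (a) it is touched from above at each point by a smooth function, so it is continuously differentiable. Also $|\vartheta|\le e(\vartheta)\le|\vartheta|+e(0)$. Hence $e'$ takes every value in $(-1,1)$.

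Since $\mathcal D$ is convex and contains the origin, we may assume $|m|<1$. Choose $\vartheta$ with $e'(\vartheta)=m$, and put $r_+=e(\vartheta)-\vartheta m\ge|r|$. Let $v^+$ be given by (b). A multilinear function on the cube is maximised at a vertex, so asymptotically $r(v^+)+\vartheta'm(v^+)\le e(\vartheta')$ for each $\vartheta'$. Taking $\vartheta'$ on both sides of $\vartheta$ shows that $(m(v^+),r(v^+))$ can be made arbitrarily close to $(m,r_+)$.

The same iteration with $-J$ gives $v^-$, with order parameters close to $(m,-r_+)$. The vector $v=\lambda v^++(1-\lambda)v^-$ is again the last vector of an iteration. Its magnetisation is close to $m$. By (c), $r(v)$ has a deterministic limit that is continuous in $\lambda$. So some $\lambda\in[0,1]$ brings it close to $r$.

Given $J$ and $v$, the spins $\sigma_i^{\rm alg}$ are independent with means $v_i$. Thus $m(\sigma^{\rm alg})$ and $r(\sigma^{\rm alg})$ have means $m(v)$ and $r(v)$, and variances $O(1/N)$. Finally, changing $\eps N$ spins changes $m$ by at most $2\eps$ and $r$ by at most $6\sqrt\eps$. Theorem \ref{th:sim} completes the proof.
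\end{proof}

\section{Discussion}

For Glauber rates with a small cut-off, at low temperature and with suitable static fields, we have determined the part of the $(m,r)$ plane that a disorder-independent uniform field can reach on finite time-scales. Its closure is the whole region $\mathcal D$ allowed by statics. Replica symmetry breaking, near whose onset the flow in \cite{CS} was seen to slow down, is not a barrier for this driven dynamics.

The mechanism lies in the kind of information that the closure of \cite{CS} discards. In Lemma \ref{le:move}, the orientation of erased spins survives in the residues of a few local fields modulo a period of order $\sqrt\mu$. This has a vanishing effect on $m$ and $r$ as $\mu\to0$. Repeated over many small sets, it decides where the macroscopic state goes.

The result is one of principle. The parameters $q$, $\Delta$, $t_f$, $\beta_0$ and $1/\kappa$ do not depend on $N$, but they are enormous and we have not estimated them. The energy does not decrease monotonically. The ground state reached is that of the exchange energy, the static fields serving only as addresses.

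Two questions remain open. The cut-off is what allows a spin to be left alone, and allows the response to the field to be non-monotone. Our proof says nothing about ordinary Glauber rates. Nor do we know whether a uniform field suffices when $\Delta=0$, so that spins can be told apart only by their exchange fields. In particular, the conjecture of \cite{EBKZ} on the undriven reluctant quench is not decided here.

\end{document}
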